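# DUALITY GAPS FOR MEANS OF RATIOS IN FRACTIONAL MINIMAX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\max_{y\in Y} f(x,y)/h(x,y)$ be minimized over a compact convex set, where $f\ge 0$ is convex in $x$ and $h>0$ is concave and smooth in $x$. With the constraints kept explicit, a dual built on a ratio of means is exact, while one built on a mean of ratios need not be. For every such $h$, the largest factor that the second dual can lose over all numerators $f$ is determined exactly. The two duals are then joined by a hierarchy in which each ratio pools $k$ values of $y$. The first level that is exact for all numerators is identified, and a sharp bound on the gap is proved at every earlier level.

2020 *Mathematics subject classification*: 90C32, 90C46, 90C47.

## 1. Introduction

The ratios of a fractional minimax problem can be combined in a dual either by averaging them or by averaging their numerators and denominators separately. Yadav and Mukherjee [14] took the first course. Chandra and Kumar [4] observed that the resulting dual fails even for one ratio, and obtained exact duals by taking the second. Duals of the second kind go back to generalized fractional programming [5], and have been extended to generalized convex functions (see for example [8]). Gorissen [6] treated robust fractional programs under convexity conditions in both variables. The same choice arises in the analysis of algorithms. There Ben-David and Blais [2] proved a minimax theorem for ratios of expectations, and Hartline and Johnsen [7] showed that such a ratio may replace the expected ratio in Yao's lower bound.

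These works do not measure what is lost by averaging the ratios. The example in [4] cannot show this loss, since with one ratio there is nothing to average. Its defect comes from the treatment of the constraints, for which a remedy is known [13, Section 3.3.2]. General gap estimates such as those of [1] depend on the nonconvexity of the particular ratios. In $n$ variables, a theorem of Bohnenblust, Karlin and Shapley [3] gives at once a loss factor of at most $n+1$. We have found no sharper result in terms of the denominators.

Here we determine the loss for nonnegative convex numerators and smooth positive concave denominators on a compact convex set, with the constraints kept explicit. For each denominator $h$, the worst ratio of primal to dual value is an explicit constant $\Gamma$. If each averaged ratio may pool $k$ values of $y$, the worst ratio lies between $\Gamma/k$ and $1+(\Gamma-1)/k$. It equals $1$ precisely when $k\ge d$, where $d\le n+1$ is the largest rank of the tangent planes to the denominators at a point. For $k\le d$ the relative gap is at most
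$$\Big(1-\frac kd\Big)\frac{\kappa-1}{k+\kappa-1},$$
where $\kappa^2$ is the largest cross ratio of $h$. Linear fractional problems attain this bound.

Section 2 states the problem and collects the tools. The two dual models and the main theorems occupy Section 3. Section 4 treats particular denominators, including some for which the loss is bounded independently of the dimension. The notation is largely that of [4].

## 2. Problem Formulation and Preliminaries

Let $X=\{x\in R^n: g(x)\le 0\}$ be compact and convex with non-empty interior, and let $Y\subset R^m$ be compact and non-empty. Let $h$ be continuous and positive on $X\times Y$, with each $h(\cdot,y)$ concave on $X$ and continuously differentiable near $X$. A *numerator* is a continuous function $f\ge0$ on $X\times Y$ that is convex in $x$. These assumptions hold throughout. The primal problem is
$$(P)\qquad v=\min_{x\in X}\max_{y\in Y} f(x,y)/h(x,y),$$
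and $Y(x)$ denotes the set of $y$ attaining the inner maximum.

Write $\Delta_s=\{t\in R^s_+:\sum t_i=1\}$, and call a vector *$k$-sparse* if it has at most $k$ non-zero components. Given $y_1,\dots,y_s\in Y$ and $t\in R^s_+$, put
$$f_i=f(\cdot,y_i),\qquad h_i=h(\cdot,y_i),\qquad f_t=\sum t_if_i,\qquad h_t=\sum t_ih_i .$$
The *tangent* to $h_i$ at $c\in X$ is $\ell_i(x)=h_i(c)+\nabla h_i(c)^T(x-c)$, and $\ell_t=\sum t_i\ell_i$. By concavity, $\ell_i\ge h_i$ on $X$.

The dual (D) of [14] and the dual (D2) of [4] maximize, respectively,
$$\sum t_if_i/h_i+\mu^Tg\qquad\text{and}\qquad (f_t+\mu^Tg)/h_t$$
over stationary points with $y_i\in Y(x)$. They differ both in the treatment of $g$ and in the manner of averaging.

The first difference can already cause an unbounded error for one ratio. Take $f=x$, $h=1+x$ and $g=(\varepsilon-x,\,x-1)$ with $0<\varepsilon<1$, so that $v<\varepsilon$. The point $x=1$, $\mu=(1/4,0)$ is feasible for (D), with value above $1/4$. If instead the same Lagrangian is minimized over $x\ge0$, the result is at most $0$ for every $\mu\ge0$. To isolate the effect of averaging, we therefore keep the constraints explicit and minimize over $X$.

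Three constants of the denominator will be used. The first is
$$\Gamma=\sup\ \sum_{i=1}^s q_i\,\frac{h(x_i,y_i)}{h(c,y_i)},\qquad c=\sum_{j=1}^s q_jx_j, \tag{1}$$
where the supremum is over all $s\ge1$, $q\in\Delta_s$, $x_i\in X$ and $y_i\in Y$. Clearly $1\le\Gamma<\infty$. The other two are
$$d=\max_{c\in X}\ \dim\operatorname{span}\{(h(c,y),\nabla_xh(c,y)):y\in Y\},$$
$$\kappa=\max_{x,x'\in X,\ y,y'\in Y}\left(\frac{h(x,y)\,h(x',y')}{h(x,y')\,h(x',y)}\right)^{1/2}.$$
Thus $\kappa\ge1$, and $d$ exceeds neither $n+1$ nor the dimension of the span of the functions $h(\cdot,y)$.

We need the following theorem from [3]. Its corollary is essentially the optimality condition used in [4].

**THEOREM 2.1.** *Let $\phi$ be continuous on $X\times Y$ and convex in $x$. Then there exist $s\le n+1$, $t\in\Delta_s$ and $y_1,\dots,y_s\in Y$ such that*
$$\min_{x\in X}\sum t_i\phi(x,y_i)=\min_{x\in X}\max_{y\in Y}\phi(x,y).$$

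**COROLLARY 2.1.** *Let $x^*$ solve (P). Then there exist $s\le n+1$, $y_1,\dots,y_s\in Y(x^*)$ and a positive $t\in\Delta_s$ such that $f_t\ge v\ell_t$ on $X$, the tangents being taken at $x^*$.*

PROOF. The minimax value of $\phi=f-vh$ is $0$. Theorem 2.1 gives $f_t\ge vh_t$ on $X$, and we discard any zero weights. Since $f_i(x^*)\le vh_i(x^*)$ for every $i$, equality holds for every $i$. For $x\in X$ and $0<\theta\le1$, convexity of $f_t$ now gives
$$0\le (f_t-vh_t)(x^*+\theta(x-x^*))\le\theta\,(f_t(x)-v\ell_t(x))+o(\theta).$$
Divide by $\theta$ and let $\theta\to0$. ∎

**LEMMA 2.1.** *Let $y_1,\dots,y_s\in Y$ and $\tau_1,\dots,\tau_s>0$, and let $\ell$ be an affine function with $\ell\ge h_\tau$ on $X$. Then there is a positive $\rho\in\Delta_s$ such that*
$$\tau_ih_i(x)/\ell(x)\le\Gamma\rho_i\qquad(x\in X,\ i=1,\dots,s).$$

PROOF. Let $\tau_ih_i/\ell$ attain its maximum $M_i$ at $x_i$. For $q\in\Delta_s$ put $c(q)=\sum q_jx_j$. Normalizing the positive vector with components $\tau_ih_i(c(q))/\ell(x_i)$ defines a continuous map of $\Delta_s$ into itself. By Brouwer's theorem there are $q\in\Delta_s$ and $\theta>0$ such that, with $c=c(q)$,
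$$q_i=\theta\,\tau_ih_i(c)/\ell(x_i)\qquad(i=1,\dots,s).$$
Then $\ell(c)=\sum q_i\ell(x_i)=\theta h_\tau(c)\le\theta\ell(c)$, so $\theta\ge1$. By (1),
$$\Gamma\ge\sum q_ih_i(x_i)/h_i(c)=\theta\sum M_i\ge\sum M_i .$$
Take $\rho_i=M_i/\sum_j M_j$. ∎

This choice of $\rho$ is the normalized maximum likelihood rule of Shtarkov [12]. The next lemma allows examples to be built on finite subsets of $Y$.

**LEMMA 2.2.** *Let $y_1,\dots,y_s\in Y$ be distinct, and let $f_1,\dots,f_s\ge0$ be continuous convex functions on $X$. Then there is a numerator $f$ with $f(\cdot,y_i)=f_i$ such that, for each $y\in Y$, there are an index $i$ and a number $\omega\ge0$ with $f(\cdot,y)=\omega f_i$ and $h(\cdot,y)\ge\omega h_i$ on $X$.*

PROOF. Choose continuous $\psi_i:Y\to[0,1]$ with disjoint supports and $\psi_i(y_i)=1$. Put $\omega_i(y)=\psi_i(y)\min_{x\in X}h(x,y)/h_i(x)$ and $f(x,y)=\sum\omega_i(y)f_i(x)$. ∎

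The last lemma concerns sampling. When $k$ divides $N$, it is realized by the random group method of Rao, Hartley and Cochran [11]. We need every $k$ and so include a proof, without claiming priority. Its first step is in the manner of Motzkin and Straus [9].

**LEMMA 2.3.** *Let $1\le k<N$, $\rho\in\Delta_N$ and $\alpha=(N-k)/(k(N-1))$. There is a random vector $\xi$, taking finitely many $k$-sparse values in $\Delta_N$, such that*
$$E\xi_i=\rho_i,\qquad E\,\xi_i\xi_j=\alpha\rho_i\delta_{ij}+(1-\alpha)\rho_i\rho_j .$$

PROOF. For $k=1$, let $\xi$ be the unit vector $e_i$ with probability $\rho_i$. Assume $k\ge2$.

Let $B$ be a symmetric $N\times N$ matrix with zero diagonal, and let $Q_j\ge0$ be the maximum of $b^TBb$ over the $j$-sparse $b\in\Delta_N$. We claim that
$$Q_{j-1}\ge\big(1-(j-1)^{-2}\big)Q_j\qquad(3\le j\le N).$$
This is clear if some maximizer for $Q_j$ is $(j-1)$-sparse. Otherwise take a maximizer $b$. The multiplier rule gives $(Bb)_i=Q_j$ on its support. Choose $i$ with $0<b_i\le1/j$. At the $(j-1)$-sparse point $(b-b_ie_i)/(1-b_i)$, the form has the value
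$$Q_j\,\frac{1-2b_i}{(1-b_i)^2}=Q_j\Big(1-\frac{b_i^2}{(1-b_i)^2}\Big),$$
and the claim follows. Multiplying over $j=k+1,\dots,N$ gives
$$Q_k\ge\frac{N(k-1)}{k(N-1)}\,Q_N=(1-\alpha)Q_N. \tag{2}$$

Put $A=\alpha\operatorname{diag}(\rho)+(1-\alpha)\rho\rho^T$. It suffices to show that $A$ lies in the convex hull of the matrices $bb^T$ with $b\in\Delta_N$ $k$-sparse, since the first moments then follow by summing rows.

Suppose it does not. The hull is compact, and the entries of $A$ and of each $bb^T$ sum to $1$. Separation therefore gives a symmetric $W$ with $\operatorname{tr}(WA)<0$ and $b^TWb>0$ for all non-zero $k$-sparse $b\ge0$. Put
$$u_i=\sqrt{W_{ii}},\qquad B_{ij}=1-\frac{W_{ij}}{u_iu_j},\qquad \sigma=\sum\rho_iu_i,\qquad a_i=\frac{\rho_iu_i}{\sigma}.$$
Then $B$ has zero diagonal and $Q_k\le1$. As $a\in\Delta_N$, (2) yields
$$(1-\alpha)\rho^TW\rho=(1-\alpha)\sigma^2(1-a^TBa)\ge-\alpha\sigma^2 .$$
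Also $\sum\rho_iW_{ii}\ge\sigma^2$. Hence $\operatorname{tr}(WA)\ge0$, a contradiction. ∎

## 3. Duality

We consider two dual models. The first averages the ratios as (D) does. The second passes by stages from the first to the averaging used in (D2).

**MODEL I.** The mean of ratios dual is
$$(M_1)\qquad w_1=\sup_{s\ge1,\ t\in\Delta_s,\ y_i\in Y}\ \min_{x\in X}\ \sum_{i=1}^s t_i\frac{f(x,y_i)}{h(x,y_i)} .$$
Clearly $w_1\le v$. The following theorem gives the best reverse inequality for each fixed denominator.

**THEOREM 3.1.** *The least constant $C$ such that $v\le Cw_1$ for every numerator is $\Gamma$. Moreover, if $x^*$ solves (P), a value of at least $v/\Gamma$ is obtained in $(M_1)$ with $s\le n+1$ and $y_1,\dots,y_s\in Y(x^*)$.*

PROOF. Take $t$, $y_i$ and $\ell_t$ from Corollary 2.1, and apply Lemma 2.1 with $\tau=t$ and $\ell=\ell_t$. Since $f_i\ge0$, we have on $X$
$$\sum\rho_i\frac{f_i}{h_i}\ge\frac1\Gamma\sum\frac{t_ih_i}{\ell_t}\,\frac{f_i}{h_i}=\frac{f_t}{\Gamma\ell_t}\ge\frac v\Gamma .$$

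It remains to show that no $C<\Gamma$ will do. Among the choices in (1) whose sum exceeds $C$, take one with $s$ least, and call its sum $G$. Then every $q_i$ is positive.

The $y_i$ are distinct. Indeed, if $y_i=y_j$, replace $x_i$ and $x_j$ by their weighted mean, with weight $q_i+q_j$. This preserves $c$ and, by concavity, does not decrease the sum.

The $x_i$ are affinely independent. Otherwise $q$ can be moved in both directions along a line on which $\sum q_i$ and $c$ are constant. The sum is affine on that line, so some $q_i$ can be brought to zero without decreasing it.

Let $S$ be the simplex with vertices $x_i$, and let $\beta_i$ be affine functions on $R^n$ with $\beta_i(x_j)=\delta_{ij}$. Define
$$f_i(x)=\frac{h_i(c)}{q_i}\max\{\beta_i(x),0\}+L\operatorname{dist}(x,S),$$
where $L$ is a common Lipschitz constant on $X$ of the functions $(h_i(c)/q_i)\max\{\beta_i,0\}-h_i$. Extend the $f_i$ to a numerator by Lemma 2.2.

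We show that $v\ge1$. Let $x\in S$, and let $\sigma=\max_j\beta_j(x)/q_j\ge1$ be attained at $j=i$. Then
$$c=\frac1\sigma\,x+\sum_j\Big(q_j-\frac{\beta_j(x)}{\sigma}\Big)x_j$$
is a convex combination. Since $h_i$ is concave and positive, $h_i(c)\ge h_i(x)/\sigma$. Thus $f_i(x)=\sigma h_i(c)\ge h_i(x)$. For a general $x\in X$, let $x'$ be the nearest point of $S$ and choose $i$ as above for $x'$. The choice of $L$ gives $(f_i-h_i)(x)\ge(f_i-h_i)(x')\ge0$. Hence $v\ge1$.

Finally put $p_j=q_jh_j(x_j)/(G\,h_j(c))$, so that $p\in\Delta_s$. For each $i$,
$$\sum_jp_j\frac{f_i(x_j)}{h_i(x_j)}=p_i\,\frac{h_i(c)}{q_ih_i(x_i)}=\frac1G .$$
By Lemma 2.2, $\sum_jp_jf(x_j,y)/h(x_j,y)\le1/G$ for all $y\in Y$. Every mean of ratios is therefore at most $1/G$ at some $x_j$. So $w_1\le1/G$, and $v>Cw_1$. ∎

**MODEL II.** A *$k$-ratio* is a function
$$r(x)=\sum_{i=1}^k\lambda_if(x,y_i)\Big/\sum_{i=1}^k\lambda_ih(x,y_i),\qquad y_i\in Y,\quad 0\ne\lambda\in R^k_+ .$$
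The dual of level $k$ is
$$(M_k)\qquad w_k=\sup\ \min_{x\in X}\ \sum_a\theta_ar_a(x),$$
where the supremum is over all finite convex combinations of $k$-ratios. Level $1$ is Model I. At level $n+1$, the single ratio $f_t/h_t$ of Corollary 2.1 has minimum $v$; this is the counterpart of (D2).

A $k$-ratio is at most the largest of its $k$ constituent ratios, and hence at most their sum. Therefore
$$w_1\le w_2\le\dots\le v,\qquad w_k\le kw_1. \tag{3}$$
Also, for any finitely many points $x_j\in X$ and any probability vector $p$,
$$w_k\le\sup\Big\{\sum_jp_jr(x_j): r\text{ is a $k$-ratio}\Big\}. \tag{4}$$
Let $\Gamma_k$ be the least constant such that $v\le\Gamma_kw_k$ for every numerator.

**THEOREM 3.2.** *The problems (P) and $(M_k)$ have the same value for every numerator if and only if $k\ge d$. For $1\le k<d$,*
$$\frac\Gamma k\le\Gamma_k\le1+\frac{d-k}{k(d-1)}\,(\Gamma-1). \tag{5}$$

PROOF. The left inequality follows from (3) and Theorem 3.1.

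Take $t$, $y_i$ and the tangents $\ell_i$ from Corollary 2.1, and put $\ell=\ell_t$. The set $\{\tau\in R^s_+:\ell_\tau=\ell\}$ is a bounded polyhedron, because $\ell_i(x^*)>0$. Its vertices are $d$-sparse, because the $\ell_i$ span a space of dimension at most $d$. Now $t$ is a convex combination of vertices, and $f_t/\ell\ge v$. To prove $v\le Cw_k$, it is therefore enough to find, for each vertex $\tau$, a convex combination of $k$-ratios that is at least $f_\tau/(C\ell)$ on $X$.

If $k\ge d$, the $k$-ratio $f_\tau/h_\tau\ge f_\tau/\ell$ serves with $C=1$. Hence $w_k=v$.

Let $k<d$, and put $\alpha=(d-k)/(k(d-1))$ and $C=1+\alpha(\Gamma-1)$. Let indices run over the support of $\tau$, and put $\pi_i=\tau_ih_i/\ell$. Then $\sum\pi_i\le1$ on $X$, and Lemma 2.1 gives a positive probability vector $\rho$ with $\pi_i\le\Gamma\rho_i$ on $X$. Pad $\rho$ with zeros to length $d$ and take $\xi$ from Lemma 2.3 with $N=d$. The added components of $\xi$ vanish, since their means are zero.

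Put $\lambda_i=\tau_i\xi_i/\rho_i$. Then $f_\lambda/h_\lambda$ is a random $k$-ratio, and the distribution of $\lambda$ does not depend on $x$. At any fixed $x\in X$,
$$\frac{f_\lambda}{h_\lambda}=\sum_i\frac{\tau_if_i}{\ell}\,\frac{\xi_i}{\rho_iD},\qquad\text{where}\quad D=\sum_j\frac{\pi_j\xi_j}{\rho_j}>0 .$$
By Lemma 2.3,
$$E(\xi_iD)=\alpha\pi_i+(1-\alpha)\rho_i\sum_j\pi_j\le C\rho_i .$$
The Cauchy–Schwarz inequality gives $\rho_i^2\le E(\xi_iD)\,E(\xi_i/D)$, a step familiar from self-normalized importance sampling. Hence $E(\xi_i/(\rho_iD))\ge1/C$. As $f_i\ge0$, it follows that $E(f_\lambda/h_\lambda)\ge f_\tau/(C\ell)$. This proves (5).

It remains to exhibit a gap whenever $k<d$. Choose $c$ and $y_1,\dots,y_d$ such that the vectors $(h_i(c),\nabla h_i(c))$ are linearly independent. By continuity, $c$ may be taken in the interior of $X$. Under the extension of Lemma 2.2, every $k$-ratio is bounded above by one formed from $y_1,\dots,y_d$. We may thus suppose that $Y=\{y_1,\dots,y_d\}$. Multiplying $f_i$ and $h_i$ by the same positive constant does not change the set of $k$-ratios, so we may also suppose that $h_i(c)=1$.

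The vectors $b_i=\nabla h_i(c)$ are then affinely independent. Let $\bar b$ be their mean, and put $b_\lambda=\sum\lambda_ib_i$ and $a_\lambda=b_\lambda-\bar b$. By affine independence and compactness, there is $\varepsilon>0$ with $|a_\lambda|\ge\varepsilon$ for all $k$-sparse $\lambda\in\Delta_d$. Fix $\eta>0$ with $\eta|b_i-\bar b|\le1/2$ for all $i$. For small $\delta>0$ define
$$f_i(x)=\max\Big\{0,\ 1+\Big(b_i+\frac\eta\delta(b_i-\bar b)\Big)^T(x-c)\Big\}.$$
The mean of the $f_i$ is at least $1+\bar b^T(x-c)$, which is at least the mean of the $h_i$. Hence $v\ge1$.

Give the $2n$ points $c+\delta u$, $u\in\{\pm e_1,\dots,\pm e_n\}$, the probabilities $p_u=(1+\delta\bar b^Tu)/(2n)$. At these points, uniformly in $\lambda\in\Delta_d$ as $\delta\to0$,
$$h_\lambda=1+\delta b_\lambda^Tu+o(\delta),\qquad f_\lambda=h_\lambda+\eta\,a_\lambda^Tu+o(\delta).$$
In particular $(1+\delta\bar b^Tu)/h_\lambda=1-\delta a_\lambda^Tu+o(\delta)$. Consequently
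$$\sum_up_u\frac{f_\lambda}{h_\lambda}(c+\delta u)=1+\frac{\eta}{2n}\sum_u a_\lambda^Tu\,(1-\delta a_\lambda^Tu)+o(\delta)=1-\frac{\eta\delta}{n}|a_\lambda|^2+o(\delta).$$
By (4), $w_k\le1-\eta\delta\varepsilon^2/n+o(\delta)$, which is less than $1$ for small $\delta$. ∎

We next bound $\Gamma$ by the more accessible constants $d$ and $\kappa$. The example at the end of the proof also shows that the right side of (5) can be attained.

**THEOREM 3.3.** *One has $\Gamma\le d\kappa/(d+\kappa-1)$. Consequently, for every numerator and $1\le k\le d$,*
$$v-w_k\le\Big(1-\frac kd\Big)\frac{\kappa-1}{k+\kappa-1}\;v. \tag{6}$$
*For every $d\ge2$ and $\kappa>1$ there is a problem with these constants, with $Y$ finite, $f$ and $h$ affine in $x$, and $v>0$, for which equality holds in (6) for all $k=1,\dots,d$.*

PROOF. Fix $q$, $x_i$, $y_i$ and $c$ as in (1), and let $\ell_i$ be the tangent to $h_i$ at $c$. The matrix $(\ell_i(x_j))$ has positive entries and rank at most $d$. Hence
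$$\Big\{z\in R^s_+:\ \sum_jz_j\ell_i(x_j)=h_i(c),\ i=1,\dots,s\Big\}$$
is a bounded polyhedron with $d$-sparse vertices, and it contains $q$. Let $z$ be a vertex maximizing $\sum z_ih_i(x_i)/h_i(c)$. The maximum $T$ is at least the sum in (1).

For $i,j$ in the support of $z$, put $P_{ij}=z_jh_i(x_j)/h_i(c)$ and $a_i=P_{ii}$, so that $T=\sum a_i$. The row sums of $P$ are at most $1$, since $h_i\le\ell_i$. The definition of $\kappa$ gives $P_{ij}P_{ji}\ge a_ia_j/\kappa^2$. By the inequality of the arithmetic and geometric means,
$$T-\sum a_i^2=\sum a_i(1-a_i)\ge\sum_{i<j}(a_iP_{ij}+a_jP_{ji})\ge\frac2\kappa\sum_{i<j}a_ia_j=\frac{T^2-\sum a_i^2}{\kappa}.$$
Since $\sum a_i^2\ge T^2/d$, this gives $\kappa T\ge T^2(d+\kappa-1)/d$. The bound on $\Gamma$ follows.

That bound says $\Gamma-1\le(d-1)(\kappa-1)/(d+\kappa-1)$. Theorem 3.2 therefore gives, for $k\le d$,
$$\Gamma_k\le\frac{d(k+\kappa-1)}{k(d+\kappa-1)}, \tag{7}$$
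which is equivalent to (6).

For equality, let $X$ be a simplex in $R^{d-1}$ with vertices $x_1,\dots,x_d$ and barycentric coordinates $\beta_1,\dots,\beta_d$. Let $Y=\{1,\dots,d\}$ and
$$f_i=\beta_i,\qquad h_i=1+(\kappa-1)\beta_i .$$
The matrix $(h_i(x_j))$ has $\kappa$ on the diagonal and $1$ elsewhere, so it is non-singular. Also $1\le h_i\le\kappa$. Thus the constants of $h$ are $d$ and $\kappa$.

Each $f_i/h_i$ increases with $\beta_i$, so the centroid solves (P) and $v=1/(d+\kappa-1)$. For $k$-sparse $\lambda\in\Delta_d$, concavity of $u\mapsto u/(1+(\kappa-1)u)$ gives
$$\frac1d\sum_j\frac{f_\lambda(x_j)}{h_\lambda(x_j)}=\frac1d\sum_j\frac{\lambda_j}{1+(\kappa-1)\lambda_j}\le\frac{k}{d(k+\kappa-1)} .$$
By (4), $v/w_k$ is at least the right side of (7). Hence equality holds. ∎

**REMARK 1.** The numerators in [4] are differentiable. The functions $f_i$ constructed for Theorems 3.1 and 3.2 are convex and nonnegative on all of $R^n$. Mollification approximates them uniformly on $X$ by smooth functions of the same kind, and $v$ and $w_k$ are continuous under uniform convergence of $f$. The three theorems therefore remain true if numerators are required to be smooth in $x$.

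## 4. Special Cases

(1) We have $d=1$ exactly when $\nabla_x\log h(x,y)$ does not depend on $y$, that is, when $h(x,y)=a(x)b(y)$. By Theorem 3.2, these are the only denominators for which the mean of ratios dual is exact for every numerator. They include the case in which $Y$ is a singleton.

(2) For generalized fractional programming take $Y=\{1,\dots,m\}$. Then $w_1$ is the best lower bound obtainable by minimizing a weighted mean of the $m$ ratios, and Theorems 3.1 and 3.3 give
$$v\le\min\{m,\ n+1,\ \kappa\}\,w_1 .$$
The formulation in [4, Section 4] takes $Y$ to be a simplex, with $f$ and $h$ linear in $y$. Each of its ratios is already an $m$-ratio of the finite problem, which explains why it has no such gap.

(3) Let $h$ be affine in $x$, and let $(x_1,y_1)$ and $(x_2,y_2)$ attain the maximum defining $\kappa$. With $s=2$, the sum in (1) is $(1+A_1)^{-1}+(1+A_2)^{-1}$, where
$$A_1=\frac{q_2h_1(x_2)}{q_1h_1(x_1)},\qquad A_2=\frac{q_1h_2(x_1)}{q_2h_2(x_2)},\qquad A_1A_2=\kappa^{-2}.$$
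Choosing $q$ so that $A_1=A_2$ gives $\Gamma\ge2\kappa/(\kappa+1)$. Hence the worst relative gap $1-1/\Gamma$ of Model I satisfies
$$\frac12\Big(1-\frac1\kappa\Big)\le1-\frac1\Gamma\le\Big(1-\frac1d\Big)\Big(1-\frac1\kappa\Big).$$
For affine denominators the cross ratio alone thus determines the worst relative gap within a factor of two, and determines it exactly when $d=2$.

(4) Let $h(x,y)=\langle z(x),u(y)\rangle$, where $z(x)$ lies in the interior of a closed convex cone $\mathcal C$ and $u(y)$ lies in the dual cone. Suppose that $\mathcal C$ has a self-concordant barrier with parameter $\nu$. Then $\Gamma\le\nu$.

To see this we use [10, Theorem 4.3.1], which gives the following statement. If $\bar z\in\operatorname{int}\mathcal C$, $p_i\in\mathcal C$ and $b_i>0$ satisfy $\bar z-b_ip_i\notin\operatorname{int}\mathcal C$ for each $i$ and $\bar z-\sum p_i\in\mathcal C$, then $\sum1/b_i\le\nu$. For a choice in (1) with $q>0$, take
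$$p_i=q_iz(x_i),\qquad \bar z=\sum p_i,\qquad b_i=\langle\bar z,u(y_i)\rangle/\langle p_i,u(y_i)\rangle .$$
Then $\bar z-b_ip_i$ is orthogonal to $u(y_i)\neq0$, so it is not interior. Concavity gives $h(c,y_i)\ge\langle\bar z,u(y_i)\rangle$, so the sum in (1) is at most $\sum1/b_i\le\nu$.

In particular, let $Y$ be the Euclidean unit ball and $h(x,y)=a_0(x)+a(x)^Ty$, as under ellipsoidal uncertainty. The second-order cone has $\nu=2$, and Theorem 3.2 gives
$$w_k\le v\le(1+1/k)\,w_k$$
for all $k$, $n$, $m$ and all numerators. No concavity of $f$ in $y$ is required. Similarly, if $h(x,y)=y^TB(x)y$ on the unit sphere of $R^m$, with $B(x)$ symmetric, the semidefinite cone gives $\Gamma\le m$.
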